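# Persistence of Excitation without Condition Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample lower bounds on the empirical covariance of a linear process usually need a burn-in time that grows with a condition number of the process. We ask what can be guaranteed when no such number is available. We show that for any $d$-dimensional linear image of independent sub-Gaussian noise, with high probability and in all directions at once, the observed energy is at least half of the expected energy left after the $O(d)$ strongest temporal modes are discarded. No causality, stability, mixing or norm bound is assumed, and the order $d$ cannot be reduced. A companion result bounds the self-normalized term of the least squares error without a log-determinant. The proofs replace the covering argument by a count of polynomials on a determinantal variety. We deduce a frequency-domain excitation bound for state-space systems of any spectral radius, and a least squares guarantee for every stationary linear process whose burn-in, of order $d^2$, is optimal for that class.

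## Notation

The letter $C$ denotes a universal constant that may change between occurrences; numbered constants are fixed. The orthogonal projection onto a subspace $E$ is $P_E$. Real matrices and subspaces are complexified when needed, and $\langle M,N\rangle=\operatorname{tr}M^\top N$. The vectors $g,g',h$ are independent standard real Gaussians, and $\zeta=(g+\mathrm ig')/\sqrt2$. A supremum over the empty set is zero. All random suprema below are lower semicontinuous in the random inputs, hence measurable.

For a matrix $L$ with singular values $s_1\ge s_2\ge\cdots$, define
$$\operatorname{trim}_r(L)\triangleq\sum_{i>r}s_i^2=\min_{\operatorname{rank}F\le r}\|L-F\|_F^2,\qquad \operatorname{df}(L)\triangleq\sum_i\frac{s_i^2}{1+s_i^2}.$$
The variational form shows that $\operatorname{trim}_r(L)\ge\operatorname{trim}_{r+\operatorname{rank}F}(L+F)$. It also shows that $\operatorname{trim}_r$ is superadditive over any partition of the rows, or of the columns, of $L$.

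## 1 Introduction

Persistence of excitation says that the data are not too small in any direction. Yet its finite-sample proofs for dependent data also require that the data are not too large. The upper bound sets the resolution of a net on the unit sphere, and it survives in the final result as a condition number. This paper determines what remains true when that upper bound is withheld.

### 1.1 Problem Formulation

Let $W$ be a finite or countable family of independent random variables with mean zero and variance one. We assume they are $K^2$-sub-Gaussian: $\mathbf Ee^{\lambda W_i}\le e^{K^2\lambda^2/2}$ for all real $\lambda$. This forces $K\ge1$. A *linear process* in $\mathbb R^d$ is a sequence
$$X_{1:T}=\mathbf LW,\qquad \|\mathbf L\|_F<\infty,\tag{1.1}$$
with $\mathbf L$ deterministic. Let $X\in\mathbb R^{T\times d}$ have rows $X_t^\top$, and let $\widehat\Sigma=X^\top X/T$. For scalar outputs $Y_t=\theta^\star X_t+V_t$, any least squares estimator satisfies
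$$\|(\widehat\theta-\theta^\star)\widehat\Sigma^{1/2}\|_2^2=\frac1T\|P_XV\|_2^2,\tag{1.2}$$
where $P_X$ projects onto the column space of $X$. An error bound therefore needs a lower bound on $\widehat\Sigma$ and an upper bound on the *self-normalized term* $\|P_XV\|_2$.

Ziemann et al. (2023a, Theorem 3.1) treat the case where $\mathbf L$ is block lower triangular with $T/k$ equal diagonal blocks. Let $\tilde X$ be the process generated by those blocks alone. They show that $\widehat\Sigma\succeq\frac1{8T}\sum_t\mathbf E\tilde X_t\tilde X_t^\top$ with probability $1-\delta$ once
$$T/k\gtrsim_K d\log C_{\mathsf{sys}}+\log(1/\delta).\tag{1.3}$$
Here $C_{\mathsf{sys}}$ compares the strongest excitation of $X$ with the weakest excitation of $\tilde X$.

**Example: Explosive Dynamics.** The constant $C_{\mathsf{sys}}$ cannot simply be deleted from (1.3). For $X_t=aX_{t-1}+W_t$ in $\mathbb R^2$, with $X_0=0$, $a>1$ and Gaussian noise, the choice $k=1$ gives $\mathbf E\tilde X_t\tilde X_t^\top=I$. However, $\mathbf E\lambda_{\min}(\widehat\Sigma)\le1/(a^2-1)$ for every $T$ (Example 3.1). A bound without a condition number needs a different right-hand side.

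**Problem 1.1.** *Find high-probability bounds on $\widehat\Sigma$ and $\|P_XV\|_2$ that hold for every $\mathbf L$ and do not deteriorate as the strongest modes of the process grow.*

### 1.2 Trimmed Energy and the Path Ahead

For $v\in\mathbb R^d$, write the scalar trajectory $Xv$ as $L_vW$. The map $v\mapsto L_v$ is linear, and $L_vL_v^\top$ is the $T\times T$ covariance matrix of that trajectory. We call
$$\operatorname{trim}_r(L_v)=\min_{U\subset\mathbb R^T,\ \dim U\le r}\mathbf E\operatorname{dist}(Xv,U)^2\tag{1.4}$$
the *trimmed energy* in direction $v$. It is the expected energy left after regressing out the best $r$ deterministic signals. Our main result is that, for some $r$ of order $d+\log(1/\delta)$,
$$\sum_{t=1}^T\langle v,X_t\rangle^2\ge\frac12\operatorname{trim}_r(L_v)\quad\text{for all }v\in\mathbb R^d$$
with probability at least $1-\delta$. Choosing $v$ after seeing the data can thus cancel only about as much energy as $O(d)$ deterministic regressors can.

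The proof has two parts.

- We control the projection of $W$ onto the row space of $M_v$, uniformly over any linear family of matrices $M_v$. This step uses only dimensions of spaces of polynomials, which do not depend on conditioning.
- We take $M_v=GL_v$ for a Gaussian matrix $G$ and average over $G$. This converts projections into trimmed energies.

### 1.3 Overview

Section 2 develops the uniform concentration inequality. Sections 3 and 4 solve the two halves of Problem 1.1. Section 5 applies the results to state-space systems and stationary processes. Each of these sections closes with notes on earlier work. The longer proofs are in the appendices.

## 2 Uniform Concentration without Covering

In this section $W$ has finitely many coordinates, say $n$. Fix a linear map $v\mapsto M_v$ from $\mathbb R^d$ to $\mathbb R^{m\times n}$. Let $P_v$ project onto the row space of $M_v$, and put $\mathcal V=\{v:\operatorname{rank}M_v=m\}$.

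**Theorem 2.1.** *There is a universal $C_1\ge1$ such that $Z\triangleq\sup_{v\in\mathcal V}\big|\|P_vW\|_2^2-m\big|$ satisfies*
$$\mathbf E\exp\left(\frac{\lambda Z}{C_1K^2}\right)\le2\lambda^{-d}e^{4m\lambda^2}\qquad\text{for all }\lambda\in(0,1/4].$$

For a single $v$, a bound of this type is the Hanson–Wright inequality. Uniformity costs only the factor $\lambda^{-d}$, even though $v\mapsto P_v$ may vary arbitrarily fast.

### 2.1 Counting Polynomials

We first treat complex Gaussian noise, for which exponential moments reduce to dimension counts.

**Lemma 2.1.** *Let $\mathcal Z$ be the union of a nonempty family of complex subspaces $E\subset\mathbb C^n$. Let $H(t)$ be the dimension of the space of restrictions to $\mathcal Z$ of homogeneous polynomials of degree $t$. For $z\in(0,1)$,*
$$\mathbf E\sup_E\exp\big(z\|P_E\zeta\|_2^2\big)\le\sum_{t\ge0}H(t)z^t.$$

The row spaces of the $M_v$ give the upper tail, and their kernels give the lower tail.

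**Proposition 2.1.** *We have*
$$\mathbf E\sup_{v\in\mathbb R^d}e^{\lambda\|P_v\zeta\|_2^2}\le\lambda^{-d}\left(\frac{1-\lambda}{1-2\lambda}\right)^m\qquad(0<\lambda<1/2),\tag{2.1}$$
$$\mathbf E\sup_{v\in\mathcal V}e^{-\lambda\|P_v\zeta\|_2^2}\le(1+\lambda)^{-m}\sum_{j<d}\binom mj\lambda^j\qquad(\lambda>0).\tag{2.2}$$

The factor $(1+\lambda)^{-m}$ in (2.2) is the exact value for one direction. The binomial sum takes the place of the cardinality of a net.

### 2.2 From Gaussian to sub-Gaussian Noise

Proposition 2.1 controls both tails, so it bounds a convex function of the centered quadratic forms. Such bounds transfer to other noise distributions.

**Lemma 2.2.** *There is a universal $C_0\ge1$ such that $\mathbf Ef(W)\le\mathbf Ef(C_0Kg)$ for every convex $f$. Moreover, for every bounded set $\mathcal A\subset\mathbb R^{n\times n}$ and every $\lambda>0$,*
$$\mathbf E\exp\Big(\lambda\sup_{A\in\mathcal A}|W^\top AW-\operatorname{tr}A|\Big)\le\mathbf E\exp\Big(C_0K^2\lambda\sup_{A\in\mathcal A}|g^\top Ag'|\Big).$$

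The proofs for this section are in Appendix A.

### 2.3 Notes

The usual tool for suprema of quadratic forms is chaining (Krahmer et al., 2014), which needs metric entropy estimates. Replacing nets by moments on symmetric tensors, as in Lemma 2.1, is a technique from quantum information theory; see Harrow (2013). Inequality (2.2) is close in spirit to volume bounds for tubes around complex varieties (Gray, 2004; Beltrán and Pardo, 2007). Its proof uses the classical leading monomials of minors (Sturmfels, 1990). Lemma 2.2 combines standard contraction and decoupling arguments (Ledoux and Talagrand, 1991, Chapter 4; Vershynin, 2018, Chapter 6).

## 3 The Lower Spectrum of an Arbitrary Linear Process

We now return to (1.1) and state the main result.

**Theorem 3.1.** *Let $X_{1:T}$ be any linear process in $\mathbb R^d$. Fix $\varepsilon,\delta\in(0,1)$ and an integer*
$$r\ge CK^4\varepsilon^{-2}\big(d\log(2K/\varepsilon)+\log(1/\delta)\big).\tag{3.1}$$
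*With probability at least $1-\delta$,*
$$\sum_{t=1}^T\langle v,X_t\rangle^2\ge(1-\varepsilon)\operatorname{trim}_r(L_v)\qquad\text{for all }v\in\mathbb R^d.\tag{3.2}$$

Condition (3.1) involves neither $T$ nor $\mathbf L$. The right-hand side of (3.2) can only improve when the covariance $L_vL_v^\top$ increases.

For later use, call an integer $r$ *admissible* if
$$r\ge C_2K^4\big(d\log(2K)+\log(1/\delta)\big).$$
We fix the universal constant $C_2\ge2$ so large that $\lfloor r/4\rfloor$ is then at least $d+\log(2/\delta)$ and satisfies (3.1) with $\varepsilon=1/2$ and failure probability $\delta/2$.

The amount of trimming has the correct order for every possible temporal spectrum.

**Proposition 3.1.** *Let the $d\le T$ columns of $X$ be independent $N(0,S)$ vectors, where $S\succeq0$ is arbitrary. Then $L_vL_v^\top=S$ for every unit vector $v$, and*
$$\mathbf E\lambda_{\min}(X^\top X)\le\operatorname{trim}_{d-1}(L_v).$$

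*Proof.* In an eigenbasis of $S$, the rows of $X$ are independent with laws $N(0,\lambda_i(S)I_d)$. Choose a unit vector $u$ orthogonal to the $d-1$ rows of largest variance, as a function of those rows. It is independent of the other rows, so $\mathbf E\|Xu\|_2^2=\sum_{i\ge d}\lambda_i(S)$. ∎

**Example 3.1.** Let $X_t=A_tX_{t-1}+W_t$ with $X_0=0$ and deterministic $\|A_t\|_{\mathsf{op}}\le a$. The matrix $\mathbf L^{-1}$ is block bidiagonal with norm at most $1+a$. Hence $L_vL_v^\top\succeq(1+a)^{-2}\|v\|_2^2I$. For admissible $r$ and $T\ge2r$, Theorem 3.1 gives
$$\widehat\Sigma\succeq\frac{I}{4(1+a)^2}$$
with probability $1-\delta$, however unstable the system is.

The order $a^{-2}$ is correct. If $A_t=aI$ with $a>1$, then $X_t-a^{t-T}X_T=-\sum_{j=1}^{T-t}a^{-j}W_{t+j}$. Thus $\operatorname{trim}_1(L_v)\le T/(a^2-1)$ for unit $v$. For Gaussian noise and $d\ge2$, Proposition 3.1 gives $\mathbf E\lambda_{\min}(\widehat\Sigma)\le1/(a^2-1)$.

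**Remark 3.1 (Deterministic inputs).** For any deterministic $\mu_{1:T}$, inequality (3.2) holds with $X_t+\mu_t$ on the left, with probability $1-2\delta$. To see this, apply the theorem to $X_t+\xi\mu_t$ for an independent random sign $\xi$, and condition on $\xi=1$. The extra column cannot decrease the trimmed energy.

**Remark 3.2 (Recovering the causal bound).** In the setting of (1.3), let $b=\sum_{t\le k}\mathbf E\langle v,\tilde X_t\rangle^2>0$. Successive Schur complements give $\det(I+L_vL_v^\top/b)\ge2^{T/k}$. Taking logarithms and separating the top $r$ eigenvalues yields
$$\operatorname{trim}_r(L_v)\ge b\left[\frac Tk\log2-r\log\big(1+\|L_v\|_{\mathsf{op}}^2/b\big)\right].$$
At fixed confidence, a burn-in of the form (1.3) therefore arises from one particular estimate of the trimmed energy.

### 3.1 Averaged Projections

For $L\in\mathbb R^{T\times n}$, let $\bar P_m(L)$ be the expected projection onto the row space of $GL$, where $G\in\mathbb R^{m\times T}$ has independent standard Gaussian entries.

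**Lemma 3.1.** *For every $L$ and $m\ge1$,*
$$\operatorname{trim}_{m+2}(L)\,\bar P_m(L)\preceq mL^\top L.\tag{3.3}$$
*If $m\ge2\operatorname{df}(L)+3$, then also*
$$\bar P_m(L)\succeq L^\top(I+LL^\top)^{-1}L.\tag{3.4}$$

Theorem 2.1 shows that $W^\top\bar P_m(L_v)W$ is close to $m$ whenever $L_v$ has rank at least $m$. Inequality (3.3) then gives (3.2). The details are in Appendix B.

### 3.2 Notes

For independent rows, the smallest eigenvalue can be controlled without controlling the largest (Koltchinskii and Mendelson, 2015; Oliveira, 2016). For independent, identically distributed columns, lower bounds by tail sums of eigenvalues appear in Bartlett et al. (2020). That is the closest precedent for the form of (3.2). Theorem 3.1 requires neither kind of independence, and the discarded modes may change with $v$.

For dependent trajectories, the bounds of Simchowitz et al. (2018), Sarkar and Rakhlin (2019), Jedra and Proutiere (2023) and Ziemann et al. (2023a) involve a Gramian ratio or another system-dependent measure of growth. Nie (2021) bounds the least singular value of square matrices with arbitrary jointly Gaussian entries, under an upper bound on their norm. The degeneracy caused by repeated explosive roots is well known (Phillips and Magdalinos, 2013).

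## 4 Self-Normalized Bounds without a Log-Determinant

Suppose the regression noise is also linear in $W$, say $V=\Lambda W\in\mathbb R^T$. Define the *deficit*
$$\Delta_r\triangleq\|\Lambda\|_F^2-\inf_{v\in\mathbb R^d}\operatorname{trim}_r(\Lambda-L_v)=\mathbf E\|V\|_2^2-\inf_{v,\ \dim U\le r}\mathbf E\operatorname{dist}(V-Xv,U)^2.$$
This is the most noise energy that can be explained on average by a fixed coefficient $v$ together with $r$ deterministic regressors. It depends only on second moments.

**Theorem 4.1.** *Let $\|\Lambda\|_{\mathsf{op}}\le\sigma$ and let $r$ be admissible. With probability at least $1-\delta$,*
$$\|P_XV\|_2\le CK^2\sigma\sqrt r+3\sqrt{\Delta_r}.$$

Both sides are invariant under invertible linear transformations of the covariates. No martingale structure is assumed; any benefit of causality enters through $\Delta_r$. For instance, if $V$ is white with variance $\sigma^2$ and independent of $X$, then $\Delta_r\le\sigma^2r$ and we recover the usual order $\sigma\sqrt{d+\log(1/\delta)}$.

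### 4.1 Separating Strong and Weak Modes

Let $R_v=(I+L_vL_v^\top)^{-1}$. The operator $I-R_v$ keeps the strong temporal modes of $Xv$, and $R_v$ keeps the weak ones. The next result controls both parts uniformly.

**Proposition 4.1.** *Let $\|\Lambda\|_{\mathsf{op}}\le1$ and let $\rho\ge d+\log(1/\delta)$ be an integer. With probability at least $1-\delta$, every $v$ with $\operatorname{df}(L_v)\le\rho$ satisfies*
$$\|(I-R_v)V\|_2^2\le CK^2\rho,\qquad\big|V^\top R_vXv-\langle\Lambda,R_vL_v\rangle\big|\le CK^2\rho.$$

To prove Theorem 4.1, we rescale $v$ so that $\operatorname{df}(L_v)$ has order $r$. Theorem 3.1 then bounds $\|Xv\|_2$ from below, and the deficit bounds the mean $\langle\Lambda,R_vL_v\rangle$. See Appendix C.

### 4.2 Notes

The method of mixtures (Abbasi-Yadkori et al., 2011; Ziemann et al., 2023a, Section 4) applies to all predictable covariates, but it needs a regularizer and pays a log-determinant. Chen et al. (2026) show that no nontrivial scale-invariant bound holds in that generality when $d>1$. They obtain one when the conditional laws of the covariates have bounded densities with respect to a fixed measure. Theorem 4.1 uses linear dependence on the noise instead, and needs no densities.

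## 5 System Identification

It remains to estimate trimmed energies, which is a deterministic task. In this section $W_t\in\mathbb R^p$, and the coordinates of all the $W_t$ form the family $W$. We write $|E|$ for Lebesgue measure on $\mathbb R/\mathbb Z$.

### 5.1 State-Space Systems of Any Spectral Radius

Consider $X_t=AX_{t-1}+BW_t$ with $X_0=0$, and define
$$f_v(\omega)\triangleq\|v^\top(e^{2\pi\mathrm i\omega}I-A)^{-1}B\|_2^2.$$
This function is defined at all but finitely many frequencies, whether or not $A$ is stable.

**Theorem 5.1.** *Let $A,B$ be arbitrary and let $r$ be admissible. With probability at least $1-\delta$,*
$$v^\top\widehat\Sigma v\ge\frac12\inf_{|E|\le2r/T}\int_{E^c}f_v(\omega)\,d\omega\qquad\text{for all }v\in\mathbb R^d.$$

Thus the empirical covariance dominates the frequency response after peaks of total bandwidth $2r/T$ are removed. Stability plays no role in the statement.

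For $A=B=I$ and $T\ge4r$, we have $f_v(\omega)=\|v\|_2^2/(4\sin^2\pi\omega)$, so $\lambda_{\min}(\widehat\Sigma)\gtrsim T/r$. The temporal covariance of a random walk has eigenvalues of order $T^2/i^2$. Proposition 3.1 therefore shows that, at fixed confidence, the order $T/d$ is correct.

### 5.2 Stationary Processes without Mixing

Now let
$$X_t=\sum_{j\ge0}H_jW_{t-j},\qquad\sum_{j\ge0}\|H_j\|_F^2<\infty,\qquad V_t=\sigma\langle u,W_{t+1}\rangle,\tag{5.1}$$
where $u$ is a unit vector. Put $\Gamma_k=\sum_{j<k}H_jH_j^\top$. Square summability is needed for the process to exist, and we assume nothing more. In particular, long memory and infinite-dimensional hidden states are allowed.

**Theorem 5.2.** *Assume (5.1) and let $r$ be admissible. With probability at least $1-2\delta$, we have $\|P_XV\|_2^2\le C\sigma^2r^2$, and for every positive integer $k$ with $T/k\ge300r^2$,*
$$\widehat\Sigma\succeq\frac14\Gamma_k,\qquad\|(\widehat\theta-\theta^\star)\Gamma_k^{1/2}\|_2^2\le\frac{C\sigma^2r^2}T.$$

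**Burn-in time.** The matrix $\Gamma_k$ dominates the average covariance of the process restarted every $k$ steps. At fixed $K$ and $\delta$, stationarity therefore replaces $d\log C_{\mathsf{sys}}$ in (1.3) by $d^2$.

**Dimensional dependence.** The order $d^2$ is necessary, both for the burn-in and for the self-normalized term.

**Proposition 5.1.** *Let $2\le d\le T$ and $\kappa=\exp\big(-(d-1)^2/(24T)\big)$. There is a Gaussian process of the form (5.1) with $\Gamma_1\succ0$ and*
$$\mathbf E\lambda_{\min}\big(\Gamma_1^{-1/2}\widehat\Sigma\Gamma_1^{-1/2}\big)\le\kappa.$$
*There is also one with $\sigma=1$ and $\mathbf E\|P_XV\|_2^2\ge T(1-\kappa)$.*

**Proof outline.** Theorem 5.2 follows from Theorems 3.1 and 4.1 and the next lemma. The lemma says that removing $r$ modes from a stationary sequence costs at most $O(r^2)$ samples' worth of innovation energy.

**Lemma 5.1.** *Let $y$ be a real, centered, weakly stationary sequence whose one-step linear prediction error has variance at least $\tau>0$. For every subspace $U\subset\mathbb R^T$ of dimension $r\ge1$,*
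$$\mathbf E\operatorname{dist}(y_{1:T},U)^2\ge\tau(T-134r^2).$$

The proofs for this section are in Appendix D.

### 5.3 Notes

Earlier finite-sample analyses of regression on general stationary data use, for example, an upper bound on the spectral density (Basu and Michailidis, 2015) or mixing coefficients (Ziemann et al., 2023b). The Fourier identity behind Theorem 5.1 is familiar in frequency-domain identification (Pintelon et al., 1997). The interpolating polynomial in the proof of Lemma 5.1 adapts a construction from super-resolution theory (Li and Liao, 2021). Proposition 5.1 amplifies the classical bias that deterministic regressors cause in dynamic models (Nickell, 1981).

Our sharpness statements concern classes of processes, and an individual process may be better excited than (3.2) indicates. We do not claim that the dependence on $K$ and $\varepsilon$ is optimal. The same applies to the parameter error rate and the factor $\log^2(1/\delta)$ in Theorem 5.2.

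## A Proof of the Uniform Concentration Inequality

### A.1 Proof of Lemma 2.1

Let $S_t=\operatorname{span}\{w^{\otimes t}:w\in\mathcal Z\}$. Homogeneous polynomials of degree $t$ are exactly the linear functionals of $w^{\otimes t}$, so $\dim S_t=H(t)$. If $P_E\zeta\neq0$, taking $w=P_E\zeta/\|P_E\zeta\|_2$ gives
$$\|P_E\zeta\|_2^{2t}=|\langle w^{\otimes t},\zeta^{\otimes t}\rangle|^2\le\|P_{S_t}\zeta^{\otimes t}\|_2^2.$$

For multi-indices $\alpha,\beta$, we have $\mathbf E\zeta^\alpha\bar\zeta^\beta=\alpha!\,\mathbf 1_{\alpha=\beta}$. A symmetric tensor $S$ of order $t$ repeats its entry $S_\alpha$ exactly $t!/\alpha!$ times. Hence
$$\mathbf E|\langle S,\zeta^{\otimes t}\rangle|^2=\sum_{|\alpha|=t}(t!/\alpha!)^2\,\alpha!\,|S_\alpha|^2=t!\,\|S\|_2^2.$$
Summing over an orthonormal basis of $S_t$ gives $\mathbf E\sup_E\|P_E\zeta\|_2^{2t}\le t!H(t)$. Expanding the exponential finishes the proof. ∎

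### A.2 Proof of Proposition 2.1

**Upper tail.** The union of the complex row spaces is $\{M_v^\top y:v\in\mathbb R^d,\ y\in\mathbb C^m\}$. A homogeneous polynomial of degree $t$, evaluated at $M_v^\top y$, is homogeneous of degree $t$ in each of $v$ and $y$. Thus
$$H(t)\le\binom{d+t-1}t\binom{m+t-1}t.$$
The identity $\sum_t\binom{d+t-1}tx^t=(1-x)^{-d}$ gives $\binom{d+t-1}t\le\lambda^{-d}(1-\lambda)^{-t}$. Using the same identity with $m$ in place of $d$, we obtain
$$\sum_tH(t)\lambda^t\le\lambda^{-d}\Big(1-\frac\lambda{1-\lambda}\Big)^{-m}.$$
Lemma 2.1 now gives (2.1).

**Lower tail.** Assume $\mathcal V\ne\emptyset$. Define the $m\times d$ matrix $\mathcal M(w)$ by $\mathcal M(w)v=M_vw$. Its entries $x_{ij}$ are linear forms in $w$. Suppose first that they are linearly independent, and complete them to a system of $n$ linear coordinates.

Let $\mathcal Z$ be the union of the complex kernels of $M_v$ over $v\in\mathcal V$. On $\mathcal Z$, the matrix $\mathcal M(w)$ has a nonzero null vector, so all its $d\times d$ minors vanish. Order monomials lexicographically, with
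$$x_{11}>\dots>x_{1d}>x_{21}>\dots>x_{md}>\text{the remaining coordinates}.$$
The minor on rows $i_1<\dots<i_d$ has leading monomial $x_{i_11}x_{i_22}\cdots x_{i_dd}$. Call a monomial *standard* if no such product divides it. On $\mathcal Z$, a nonstandard monomial equals a linear combination of smaller monomials of the same degree. By induction, $H(t)$ is at most the number of standard monomials of degree $t$.

To count these, set $z=\lambda/(1+\lambda)$ and draw a random monomial whose $n$ exponents are independent, each equal to $\ell\ge0$ with probability $(1-z)z^\ell$. A given monomial of degree $t$ has probability $(1-z)^nz^t$.

Scan the rows $i=1,\dots,m$ with a column pointer $j$ that starts at $1$. In row $i$, advance the pointer if $x_{ij}$ has a positive exponent, and stop after $d$ advances. Each inspection concerns a fresh variable and succeeds with probability $z$. If $d$ advances occur, the monomial is nonstandard. Therefore
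$$(1-z)^n\sum_tH(t)z^t\le\mathbf P\big(\operatorname{Bin}(m,z)<d\big)=(1+\lambda)^{-m}\sum_{j<d}\binom mj\lambda^j.\tag{A.1}$$

Rescaling the Gaussian density shows that $\mathbf E[e^{z\|\zeta\|_2^2}f(\zeta)]=(1-z)^{-n}\mathbf Ef(\zeta/\sqrt{1-z})$ for $f\ge0$. Since $z/(1-z)=\lambda$,
$$\mathbf E\sup_{v\in\mathcal V}e^{-\lambda\|P_v\zeta\|_2^2}=(1-z)^n\,\mathbf E\sup_{v\in\mathcal V}e^{z\|(I-P_v)\zeta\|_2^2}.$$
Lemma 2.1 and (A.1) give (2.2).

In general, replace $M_v$ by $[\,M_v\ \ \eta I_m\otimes v^\top\,]$ with $\eta>0$. The corresponding forms $x_{ij}$ are linearly independent. For each $v\in\mathcal V$, the new projection converges to $P_v\oplus0$ as $\eta\to0$. The bound does not depend on $\eta$ or $n$, so Fatou's lemma gives (2.2) for the original family. ∎

### A.3 Proof of Lemma 2.2

Write $\xi\le_{\mathrm{cx}}\eta$ if $\mathbf Ef(\xi)\le\mathbf Ef(\eta)$ for all convex $f$. Suppose the scalar $\xi$ is centered, $\eta$ is symmetric, and $\mathbf P(|\xi|>t)\le a\,\mathbf P(|\eta|>t)$ for all $t>0$, where $a\ge1$. Take an independent random sign $\epsilon$ and an independent Bernoulli variable $b$ of mean $1/a$. Then
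$$\xi\le_{\mathrm{cx}}2\epsilon|\xi|\le_{\mathrm{cx}}2a\epsilon b|\xi|\le_{\mathrm{cx}}2a\eta.$$
The first step is symmetrization and the second is Jensen's inequality. The third holds because $b|\xi|$ is stochastically smaller than $|\eta|$ and $x\mapsto\mathbf Ef(\epsilon x)$ is nondecreasing for $x\ge0$.

Since $K\ge1$, we have $\mathbf P(|W_i|>t)\le2e^{-t^2/(2K^2)}$ and $\mathbf P(|W_i^2-1|>t)\le2e^{-t/(2K^2)}$. For a universal $c>0$, we also have $\mathbf P(|g_i|>t)\ge ce^{-t^2}$ and $\mathbf P(|g_ig_i'|>t)\ge c^2e^{-2t}$. Consequently,
$$W_i\le_{\mathrm{cx}}CKg_i,\qquad W_i^2-1\le_{\mathrm{cx}}CK^2g_ig_i'.$$
Replacing independent coordinates one at a time proves the first claim.

For the second claim, note that $M\mapsto\exp(\lambda\sup_A|\langle A,M\rangle|)$ is convex. At the cost of doubling the constant, we may treat the diagonal and off-diagonal parts of $WW^\top-I$ separately.

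The diagonal part is convexly dominated by $CK^2\operatorname{diag}(g_ig_i')$. This matrix is the conditional expectation of $CK^2gg'^\top$ given the products $g_ig_i'$.

The off-diagonal part equals $4\mathbf E_JW_JW_{J^c}^\top$, where $J$ is a uniformly random subset of the coordinates and $W_J$ keeps only those in $J$. For fixed $J$, replacing the two independent factors in turn gives
$$W_JW_{J^c}^\top\le_{\mathrm{cx}}CK^2g_Jg_{J^c}'^\top=CK^2\,\mathbf E[gg'^\top\mid g_J,g'_{J^c}].$$
Jensen's inequality completes the comparison in both cases. ∎

### A.4 Finishing the Proof of Theorem 2.1

Assume $\mathcal V\neq\emptyset$. For $\lambda\le1/4$,
$$\log\frac{1-\lambda}{1-2\lambda}\le\lambda+4\lambda^2,\qquad\log(1+\lambda)\ge\lambda-\frac{\lambda^2}2,\qquad\sum_{j<d}\binom mj\lambda^j\le\lambda^{-d}(1+\lambda^2)^m.$$
Put $q_v(w)=\|P_vw\|_2^2-m$, with suprema taken over $\mathcal V$. Proposition 2.1 yields
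$$\mathbf E\exp\big(\lambda\sup|q_v(\zeta)|\big)\le2\lambda^{-d}e^{4m\lambda^2}.$$
Since $P_v$ is real,
$$q_v(\zeta)=\frac{q_v(g)+q_v(g')}2,\qquad g^\top P_vg'=\frac12\left[q_v\Big(\frac{g+g'}{\sqrt2}\Big)-q_v\Big(\frac{g-g'}{\sqrt2}\Big)\right].$$
Apply convexity to the second identity, and then Jensen's inequality in $g'$ to the first. This gives
$$\mathbf Ee^{\frac\lambda2\sup|g^\top P_vg'|}\le\mathbf Ee^{\frac\lambda2\sup|q_v(g)|}\le\mathbf Ee^{\lambda\sup|q_v(\zeta)|}.$$
Lemma 2.2 proves the theorem with $C_1=2C_0$. ∎

## B Proofs Relating to the Lower Spectrum

### B.1 Proof of Lemma 3.1

We use the leave-one-out approach to expected projections of Dereziński et al. (2020) and Dereziński and Rebrova (2024), who prove estimates of a similar kind.

Write the singular value decomposition as $L=\sum_{i=1}^\ell s_ia_ib_i^\top$, where $\ell=\operatorname{rank}L$, and put $\lambda_i=s_i^2$. If $\ell\le m$, then $\bar P_m(L)$ is the projection onto the row space of $L$ and both claims are immediate. Assume $\ell>m$.

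The vectors $\gamma_i=Ga_i$ are independent $N(0,I_m)$. Set
$$S=\sum_j\lambda_j\gamma_j\gamma_j^\top,\qquad S_i=S-\lambda_i\gamma_i\gamma_i^\top,\qquad q_i=\gamma_i^\top S_i^{-1}\gamma_i.$$
The inverses exist almost surely. The projection onto the row space of $GL$ is $\sum_{i,j}s_is_j(\gamma_i^\top S^{-1}\gamma_j)b_ib_j^\top$. Its off-diagonal coefficients have mean zero by sign symmetry. The Sherman–Morrison formula therefore gives
$$\bar P_m(L)=\sum_ip_ib_ib_i^\top,\qquad p_i=\mathbf E\frac{\lambda_iq_i}{1+\lambda_iq_i}.$$

**Upper bound.** We may assume $\ell\ge m+3$. By independence and symmetry,
$$p_i\le\lambda_i\mathbf E\operatorname{tr}S_i^{-1}=m\lambda_i\,\mathbf E[1/D].$$
Here $D=1/(S_i^{-1})_{11}$ is the squared distance from the first row of $[s_j\gamma_j]_{j\ne i}$ to the span of its other rows.

Conditionally on those other rows, $D$ has the law of $\sum_{j=1}^{\ell-m}\mu_jg_j^2$. The $\mu_j$ are the eigenvalues of a compression of $\operatorname{diag}(\lambda_1,\dots,\lambda_\ell)$ to a subspace of codimension $m$. Interlacing gives $\mu_j\ge\lambda_{m+j}$. Thus $D$ stochastically dominates $D'=\sum_j\nu_jg_j^2$, where $\nu_1=\lambda_{m+2}$ and $\nu_j=\lambda_{m+j}$ for $j\ge2$.

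For $\eta>0$, Gaussian integration by parts gives
$$1\ge\mathbf E\frac{D'}{D'+\eta}=\mathbf E\frac{\sum_j\nu_j}{D'+\eta}-2\,\mathbf E\frac{\sum_j\nu_j^2g_j^2}{(D'+\eta)^2}\ge\Big(\sum_j\nu_j-2\nu_1\Big)\mathbf E\frac1{D'+\eta}.$$
The factor in parentheses is $\operatorname{trim}_{m+2}(L)$. Letting $\eta\to0$ proves (3.3).

**Lower bound.** Let $b$ be the number of $\lambda_j$ exceeding one, and let $a$ be the sum of the others. Then $a+b\le2\operatorname{df}(L)\le m-3$. Let $w$ be the component of $\gamma_i$ orthogonal to $\{\gamma_j:j\ne i,\ \lambda_j>1\}$. Then $\|w\|_2^2$ is chi-squared with at least $m-b$ degrees of freedom.

Since $\langle w,\gamma_i\rangle=\|w\|_2^2$, Cauchy–Schwarz gives $1/q_i\le w^\top S_iw/\|w\|_2^4$. Also $\mathbf E[w^\top S_iw\mid w]\le a\|w\|_2^2$. Hence
$$\mathbf E[1/q_i]\le\frac a{m-b-2}\le1.$$
By Jensen's inequality, $p_i\ge\lambda_i/(\lambda_i+\mathbf E[1/q_i])\ge\lambda_i/(1+\lambda_i)$. This is (3.4). ∎

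### B.2 Proof of Theorem 3.1

Suppose first that $W$ is finite, and set $m=r-2$. For each $G$, let $Z_G$ be the variable of Theorem 2.1 for the family $M_v=GL_v$. By Jensen's inequality and Fubini's theorem, $\bar Z=\mathbf E_GZ_G$ satisfies the same exponential bound. With $\lambda=\varepsilon/(8C_1K^2)$, Markov's inequality and (3.1) give
$$\mathbf P(\bar Z>\varepsilon m)\le2\lambda^{-d}e^{-4m\lambda^2}\le\delta.$$

Fix a realization of $W$ with $\bar Z\le\varepsilon m$, and any $v$ with $\operatorname{trim}_r(L_v)>0$. For almost every $G$, the matrix $GL_v$ has rank $m$. Hence $W^\top\bar P_m(L_v)W\ge m-\bar Z\ge(1-\varepsilon)m$. By (3.3),
$$\|L_vW\|_2^2\ge\frac{\operatorname{trim}_r(L_v)}m\,W^\top\bar P_m(L_v)W\ge(1-\varepsilon)\operatorname{trim}_r(L_v).$$

If $W$ is countable, apply this result to the process built from its first $n$ coordinates. With probability at least $1-\delta$, the conclusion holds for infinitely many $n$. The truncated data matrices converge almost surely, since they are partial sums of independent centered terms with summable variances. Each truncated $L_v$ converges in Frobenius norm. Passing to the limit proves (3.2) for all $v$. ∎

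## C Proofs for the Self-Normalized Bound

### C.1 Proof of Proposition 4.1

It suffices to treat finite $W$. The limiting argument of Appendix B.2 then applies, because truncation increases neither $\operatorname{df}(L_v)$ nor $\|\Lambda\|_{\mathsf{op}}$.

**Step 1: A Gaussian estimate.** Let $N_v$ be any linear family of real matrices indexed by $\mathbb R^d$, and let $\rho\ge d$ be an integer. Apply (3.4) with $m=2\rho+3$, then Jensen's inequality in $G$, and then (2.1) with $\lambda=1/4$. Since $\|Pg\|_2^2\le2\|P\zeta\|_2^2$ for real projections $P$, we obtain
$$\mathbf E\exp\Big(\frac18\sup_{\operatorname{df}(N_v)\le\rho}g^\top N_v^\top(I+N_vN_v^\top)^{-1}N_vg\Big)\le4^d(3/2)^{2\rho+3}\le e^{4\rho}.\tag{C.1}$$

**Step 2: Strong modes.** From here on, suprema are over $v$ with $\operatorname{df}(L_v)\le\rho$. For $h\sim N(0,I_T)$, put $\Omega_1=\sup h^\top(I-R_v)h$. Inequality (C.1) with $N_v=L_v^\top$ gives $\mathbf Ee^{\Omega_1/8}\le e^{4\rho}$.

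Since $\Lambda\Lambda^\top\preceq I$, we have $\Lambda g\le_{\mathrm{cx}}h$. Lemma 2.2 and $(I-R_v)^2\preceq I-R_v$ now give
$$\mathbf E\exp\left(\frac{\sup\|(I-R_v)V\|_2^2}{8C_0^2K^2}\right)\le e^{4\rho}.\tag{C.2}$$

**Step 3: Weak modes.** Condition on $h$ and define
$$N_v=\begin{bmatrix}L_v\\h^\top L_v\end{bmatrix},\qquad y_v=\begin{bmatrix}-(I-R_v)h\\1\end{bmatrix}.$$
The family $N_v$ is linear in $v$, and interlacing gives $\operatorname{df}(N_v)\le\operatorname{df}(L_v)+1$. Direct calculation shows
$$N_v^\top y_v=L_v^\top R_vh,\qquad y_v^\top(I+N_vN_v^\top)y_v=1+h^\top(I-R_v)h.$$
Put $\Omega_2=\sup g'^\top N_v^\top(I+N_vN_v^\top)^{-1}N_vg'$. By Cauchy–Schwarz,
$$\sup|h^\top R_vL_vg'|=\sup|y_v^\top N_vg'|\le\sqrt{(1+\Omega_1)\Omega_2}\le1+\Omega_1+\Omega_2.$$
Inequality (C.1) gives $\mathbf E[e^{\Omega_2/8}\mid h]\le e^{4\rho+4}$. Apply Lemma 2.2 to the matrices $\Lambda^\top R_vL_v$, and again replace $\Lambda g$ by $h$. This yields
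$$\mathbf E\exp\left(\frac{\sup|V^\top R_vXv-\langle\Lambda,R_vL_v\rangle|}{8C_0K^2}\right)\le e^{13\rho}.\tag{C.3}$$
Markov's inequality applied to (C.2) and (C.3) finishes the proof. ∎

### C.2 Proof of Theorem 4.1

Rescale so that $\sigma=1$, and set $r_0=\lfloor r/4\rfloor$. With probability at least $1-\delta$, Theorem 3.1 holds with index $r_0$ and $\varepsilon=1/2$, and Proposition 4.1 holds with $\rho=2r_0$. On this event we show that every $v$ satisfies
$$|\langle V,Xv\rangle|\le\big(CK^2\sqrt r+3\sqrt{\Delta_r}\big)\|Xv\|_2.\tag{C.4}$$
This is equivalent to the theorem.

Suppose $\operatorname{rank}L_v\le2r_0$. Then $\operatorname{df}(L_{tv})\le2r_0$ for all $t$. As $t\to\infty$, the matrix $I-R_{tv}$ tends to the projection onto the range of $L_v$, which contains $Xv$. The first bound of Proposition 4.1 gives (C.4).

Otherwise, since (C.4) is homogeneous, rescale $v$ so that $\operatorname{df}(L_v)=2r_0$. We have $\operatorname{df}(L_v)\le r_0+\operatorname{trim}_{r_0}(L_v)$, so Theorem 3.1 gives
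$$\|Xv\|_2^2\ge r_0/2.\tag{C.5}$$

Let $L'$ be obtained from $L_v$ by setting to zero all singular values greater than one. Since $\min(1,s^2)\le2s^2/(1+s^2)$,
$$\operatorname{rank}(L_v-L')\le4r_0\le r,\qquad\|L'\|_F^2\le4r_0.$$
For every real $t$, the matrix $\Lambda-tL'$ differs from $\Lambda-L_{tv}$ by rank at most $r$. Hence $\|\Lambda-tL'\|_F^2\ge\|\Lambda\|_F^2-\Delta_r$. Minimizing over $t$ gives
$$|\langle\Lambda,L'\rangle|\le\sqrt{\Delta_r}\,\|L'\|_F\le2\sqrt{r_0\Delta_r}.$$

A singular value $s$ of $L_v$ corresponds to the singular value $s/(1+s^2)$ of $R_vL_v-L'$ if $s>1$, and to $s^3/(1+s^2)$ otherwise. Both are at most $s^2/(1+s^2)$. The nuclear norm of $R_vL_v-L'$ is therefore at most $2r_0$, and so is $|\langle\Lambda,R_vL_v-L'\rangle|$.

Now write $\langle V,Xv\rangle=\langle(I-R_v)V,Xv\rangle+V^\top R_vXv$. Proposition 4.1 and the preceding estimates give
$$|\langle V,Xv\rangle|\le CK\sqrt{r_0}\,\|Xv\|_2+CK^2r_0+2\sqrt{r_0\Delta_r}.$$
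Together with (C.5), this proves (C.4). ∎

## D Proofs for System Identification

### D.1 Proof of Theorem 5.1

Fix $\omega_0\in[0,1/T)$ and let $z_j=e^{2\pi\mathrm i(\omega_0+j/T)}$ for $0\le j<T$. For all but finitely many $\omega_0$, no $z_j$ is an eigenvalue of $A$. Define the unitary transform $\hat X_j=T^{-1/2}\sum_{t=1}^Tz_j^{-t}X_t$, and define $\hat W_j$ in the same way. The state recursion gives
$$\hat X_j=(z_jI-A)^{-1}\big(z_jB\hat W_j-T^{-1/2}z_j^{-T}AX_T\big).$$

Up to unitary changes of basis, $L_v$ is thus the sum of two matrices. The first is block diagonal, with squared singular values $f_v(\omega_0+j/T)$. The second factors through $W\mapsto X_T$, so it has rank at most $d$.

Consequently, $\operatorname{trim}_r(L_v)$ is at least the sum of the $f_v(\omega_0+j/T)$ with the largest $r+d$ terms omitted, breaking ties by index. As $\omega_0$ varies, the omitted frequencies form a set $E$ with $|E|\le(r+d)/T\le2r/T$. Averaging over $\omega_0$ gives $\operatorname{trim}_r(L_v)\ge T\int_{E^c}f_v$. Theorem 3.1 completes the proof. ∎

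### D.2 Proof of Lemma 5.1

We may assume $T>134r^2$. Put
$$e(\omega)=(e^{2\pi\mathrm i\omega t})_{t=0}^{T-1},\qquad\phi(\omega)=\frac1T\|(I-P_U)e(\omega)\|_2^2\in[0,1].$$
Parseval's identity gives $\int(1-\phi)=r/T$.

Let $\mu$ be the spectral measure of $y$, and let $f$ be the density of its absolutely continuous part. The Kolmogorov–Szegő formula states that the one-step prediction error variance is $\exp\int\log f$ (Brockwell and Davis, 1991, Section 5.8). By Jensen's inequality,
$$\mathbf E\operatorname{dist}(y_{1:T},U)^2=T\int\phi\,d\mu\ge T\tau\exp\int\log\phi.\tag{D.1}$$
It therefore suffices to show $\int\log(1/\phi)\le134r^2/T$.

**Step 1: Separated points in a sublevel set.** Fix $\eta\in(0,1/2]$, and let $E=\{\phi\le\eta\}$ and $\alpha=|E|$. Markov's inequality gives $\alpha\le2r/T$. We claim that
$$\alpha\le66\,\frac rT\,\eta^{1/(2r)}.\tag{D.2}$$

Assume $\alpha>0$. Since $E$ is closed, it contains $r+1$ points $\omega_j$ that divide the circle into arcs, each containing measure $\alpha/(r+1)$ of $E$. The vectors $P_Ue(\omega_j)$ are linearly dependent. Choose coefficients with $\sum_jc_jP_Ue(\omega_j)=0$ and $\max_j|c_j|=1$. Then
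$$\Big\|\sum_jc_je(\omega_j)\Big\|_2\le(r+1)\sqrt{\eta T}.\tag{D.3}$$
Relabel so that $|c_0|=1$ and the circular distances $\rho_1\le\dots\le\rho_r$ from $\omega_0$ to the other points are in increasing order. By construction,
$$\rho_j\ge\lceil j/2\rceil\frac\alpha{r+1}\ge\frac{j\alpha}{4r}.$$

**Step 2: Interpolation.** Let $z_j=e^{2\pi\mathrm i\omega_j}$ and $m_j=\min\{\lfloor T/(2r)\rfloor,\lfloor1/(2\rho_j)\rfloor\}$. Since $m_j\rho_j\le1/2$,
$$|z_0^{m_j}-z_j^{m_j}|\ge4m_j\rho_j\ge\min\{T\rho_j/r,\,1\}\ge\frac{j\alpha T}{4r^2}.$$
The last step uses $j\le r$ and $\alpha T\le2r$. With $\ell=\lceil T/2\rceil$, define
$$q(z)=\frac1\ell\sum_{t=0}^{\ell-1}(z/z_0)^t\ \prod_{j=1}^r\frac{z^{m_j}-z_j^{m_j}}{z_0^{m_j}-z_j^{m_j}}.$$
This polynomial has degree at most $T-1$, equals one at $z_0$, and vanishes at $z_1,\dots,z_r$. By Parseval's identity, its coefficient vector has norm at most
$$\ell^{-1/2}\prod_{j=1}^r\frac{8r^2}{j\alpha T}\le\sqrt{\frac2T}\left(\frac{8er}{\alpha T}\right)^r.$$
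Pairing this vector with the one in (D.3) gives
$$1=\Big|\sum_jc_jq(z_j)\Big|\le\sqrt{2\eta}\,(r+1)\left(\frac{8er}{\alpha T}\right)^r.$$
Since $\sqrt2(r+1)\le3^r$ and $24e<66$, inequality (D.2) follows.

**Step 3: Integration.** We have $\min\{\log(1/\phi),\log2\}\le2(1-\phi)$. Hence (D.2) gives
$$\int\log\frac1\phi\le\frac{2r}T+\int_{\log2}^\infty|\{\phi\le e^{-x}\}|\,dx\le\frac{2r+132r^2}T\le\frac{134r^2}T.$$
∎

### D.3 Proof of Theorem 5.2

Fix $v$ and split the times $1,\dots,T$ into residue classes modulo $k$. Along each class, $\langle v,X_t\rangle$ is weakly stationary. Its prediction error variance is at least $v^\top\Gamma_kv$, because the latest $k$ noise vectors are uncorrelated with all earlier observations in that class. Lemma 5.1, identity (1.4) and superadditivity over rows give
$$\operatorname{trim}_r(L_v)\ge(T-134kr^2)\,v^\top\Gamma_kv.$$
When $T/k\ge300r^2$, Theorem 3.1 therefore yields $\widehat\Sigma\succeq\Gamma_k/4$.

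Similarly, $V_t-\langle v,X_t\rangle$ is weakly stationary with prediction error variance at least $\sigma^2$. Since $\Lambda\Lambda^\top=\sigma^2I$, Lemma 5.1 gives $\Delta_r\le134\sigma^2r^2$. Theorem 4.1 and $r\ge K^4$ then give $\|P_XV\|_2\le C\sigma r$. A union bound and (1.2) finish the proof. ∎

### D.4 Proof of Proposition 5.1

We use the following fact (Brockwell and Davis, 1991, Sections 5.7–5.8). A centered stationary Gaussian sequence with spectral density $f$ and integrable $\log f$ is a one-sided moving average of standard Gaussian noise, with squared leading coefficient $\exp\int\log f$.

Set $r=d-1$ and $\beta=r/(\pi e^2T)$. Let $y$ be the centered stationary Gaussian sequence with spectral density
$$f(\omega)=\exp\big(r\mathbf 1_{|\omega|\le\beta/2}-r\beta\big),\qquad|\omega|\le1/2.$$
Since $\int\log f=0$, its innovations $w_t$ have variance one.

Let $U\subset\mathbb R^T$ consist of the polynomial sequences of degree less than $r$, and define $\phi$ as in Appendix D.2. For $|\omega|\le\beta/2$, Taylor's theorem gives
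$$\sqrt{\phi(\omega)}\le\frac{(\pi\beta T)^r}{r!}\le e^{-r}.$$
Thus $\phi f\le e^{-r\beta}$ everywhere. Since $\pi e^2<24$,
$$\mathbf E\operatorname{dist}(y_{1:T},U)^2\le Te^{-r\beta}<T\kappa.\tag{D.4}$$

We next approximate $U$ by the span of $r$ stationary regressors. Independently of $y$, take independent copies $F_1,\dots,F_r$ of
$$F(s)=e^{-s^2/2}\sum_{j\ge0}\frac{g_js^j}{\sqrt{j!}}.$$
This is a stationary Gaussian process with covariance $e^{-(s-s')^2/2}$. For $\eta>0$, put $\xi_t=(F_i(\eta t))_{i\le r}$. Each coordinate has a positive continuous spectral density, so $\xi$ has the form (5.1) with nondegenerate innovations.

Almost surely, the $r\times r$ matrix of the first $r$ Gaussian coefficients of the $F_i$ is invertible. Their span then contains a function $s^j+O(s^{j+1})$ for each $0\le j<r$. Evaluating it at $s=\eta t$ and dividing by $\eta^j$ gives $t^j+O(\eta)$. Hence the column space $U_\eta$ of the data matrix of $\xi$ converges to $U$ as $\eta\to0$. By dominated convergence and (D.4), we can fix $\eta$ such that
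$$\mathbf E\operatorname{dist}(y_{1:T},U_\eta)^2\le T\kappa.$$

For the first claim, take $X_t=(y_t,\xi_t)$. The matrix $\Gamma_1$ is diagonal and positive definite, with first entry one. Every $v=(1,-c)$ therefore has $v^\top\Gamma_1v\ge1$. Minimizing over $c$ gives
$$\lambda_{\min}\big(\Gamma_1^{-1/2}\widehat\Sigma\Gamma_1^{-1/2}\big)\le\frac1T\operatorname{dist}(y_{1:T},U_\eta)^2,$$
and the claim follows on taking expectations.

For the second claim, take $V_t=w_{t+1}$ and $X_t=(y_{t+1}-w_{t+1},\xi_t)$. This pair has the form (5.1) with $\sigma=1$, and
$$\|(I-P_X)V\|_2\le\operatorname{dist}(y_{2:T+1},U_\eta).$$
Since $y$ is stationary and independent of $\xi$, we conclude that $\mathbf E\|P_XV\|_2^2\ge T-T\kappa$. ∎
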